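# When Weighting Must Look at the Outcomes: Root-n Thresholds for Counterfactual Distribution Functions in Smooth Nonseparable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balancing weights are usually computed from the covariates and the treatment alone. Cai, Fang, Lin and Wu (2024) proposed to balance estimated conditional distribution functions instead. We determine what such a use of the outcomes can gain. The model has $p\ge4$ covariates, a structural function that is $\alpha$-Hölder in the covariates with $p/2<\alpha<p-1$, and a $\beta$-Hölder propensity score. Conditional outcome densities are bounded, overlap is strict, and the covariate density is bounded above and below. First, outcome-free weights estimate the counterfactual distribution efficiently if $\beta>p/2-1$, and none attain the root-$n$ rate if $\beta<p/2-1$. Second, removing the imbalance of an estimated conditional distribution function gives efficiency as soon as $\beta>\beta^*=\{p-2+(p-1)/\alpha\}/4$, a number below $p/4$. Third, for $p\ge9$, no estimator attains the root-$n$ rate if $\beta<\beta^*$, for either the distribution function or the median treatment effect. The negative results are minimax bounds over models with sufficiently large constants.

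**Keywords:** Counterfactual distribution function; Covariate balance; Minimax lower bound; Nonseparable model; Quantile treatment effect.

## 1 Introduction

A treatment can change the tails of an outcome distribution while leaving its mean unchanged. Much work on program evaluation therefore concerns counterfactual distribution functions and quantile treatment effects (QTE); see Firpo (2007), Rothe (2010), and Donald and Hsu (2014).

Most estimators in this literature are weighted empirical distribution functions whose weights depend only on covariates and treatment. We call such weights *outcome-free*. They include inverse propensity weights, matching, and the balancing weights of Hainmueller (2012), Zubizarreta (2015), Chan et al. (2016), Wong and Chan (2018), and Hirshberg et al. (2019). Rubin (2008) argues that the design of an observational study should not use the outcomes.

Cai et al. (2024) depart from this practice. They argue that functions balanced for the average treatment effect (ATE) do not suit distributions, and they balance estimated conditional cumulative distribution functions (CDF). Their theory assumes that the conditional CDF has more than $p/2$ derivatives in the $p$ covariates. Under that assumption, outcome-free kernel balancing already attains the root-$n$ rate at each point. This leaves the basic question open: can estimated conditional CDFs achieve something that no outcome-free weights can, and how much?

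We answer it in the model $Y(d)=g_d(X,U)$ with unrestricted heterogeneity $U$. The function $g_d$ is $\alpha$-Hölder in $x$, where $p\ge4$ and $p/2<\alpha<p-1$, and the propensity score is $\beta$-Hölder. Under the density and overlap bounds of Section 2, the results are as follows.

| Target and method | Efficient estimation | Root-$n$ rate impossible |
|---|---|---|
| ATE, outcome-free weights | every $\beta>0$ | never |
| CDF, outcome-free weights | $\beta>p/2-1$ | $\beta<p/2-1$ |
| CDF, any estimator | $\beta>\beta^*$ | $\beta<\beta^*$, for $p\ge9$ |

Here
$$q=\frac{p-1}{\alpha}\in(1,2),\qquad \beta^*=\frac{p-2+q}{4}<\frac p2-1 .$$
The last column refers to worst-case risk when the constants of the model are large enough. With $p=14$ and $\alpha=10$, for example, the two thresholds are $6$ and $3.325$. The smaller one is reached by removing the imbalance of an estimated conditional CDF.

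The closest positive result is that of Zhang et al. (2026), who improve on Kallus et al. (2024) by using higher-order influence functions. Their root-$n$ QTE estimator requires the smoothness indices of the propensity score and the conditional CDF to sum to more than $p/2$. This is the known threshold for means (Robins et al., 2009; Liu et al., 2017). In our model the conditional CDF need only be Lipschitz in $x$, as $Y=X_1+U$ shows when $U$ has a merely bounded density. Their condition then reads $\beta>p/2-1$. We show that this is the limit of outcome-free weighting, and that the true requirement is about half as large when $p$ is large.

Several ingredients are borrowed. Subtracting an estimated imbalance goes back to Rao et al. (1990) and Robins et al. (1994), and undersmoothing on separate folds to Newey and Robins (2018). The exponent $q$ is the entropy exponent of smooth boundaries (Dudley, 1974). Hiding a signal on a random smooth set is related to Arias-Castro et al. (2006, 2008), and the bound for outcome-free weights is a bias–variance argument in the spirit of Derumigny and Schmidt-Hieber (2023). Moment matching follows Lepski et al. (1999); Aronow and Lopatto (2026) apply it to a random covariate density. The main new device is a family of nested area-preserving flows. It places many random smooth surfaces in the structural function without changing the conditional law of the outcome.

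Section 2 gives the model, the estimator, and the three main theorems. Section 3 treats average and quantile effects, and Section 4 concludes. Proofs are in the Appendix.

## 2 Estimation of Counterfactual Distributions

We observe $O_i=(Y_i,D_i,X_i)$, $i\le n$, where $D\in\{0,1\}$ and $Y=Y(D)$. Let $F_d$ be the CDF of $Y(d)$, and let $\pi(x)=\mathbb P(D=1\mid X=x)$. The norm $\|\cdot\|_{C^s}$ bounds all derivatives of order less than $s$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Unmarked $L_2$ norms and inner products use Lebesgue measure.

**Assumption 1 (Sampling and covariates).** The observations are i.i.d., and $X$ has a density on $[0,1]^p$ with values in $[1/C_0,C_0]$.

**Assumption 2 (Propensity score).** $1/C_0\le\pi\le1-1/C_0$ and $\|\pi\|_{C^\beta}\le C_0$, where $\beta>0$.

**Assumption 3 (Potential outcomes).** For $d=0,1$: (i) $Y(d)=g_d(X,U)$, where $U$ is independent of $(X,D)$; (ii) $\|g_d(\cdot,u)\|_{C^\alpha}\le C_0$ for all $u$; (iii) for each $x$, the CDF $F_d(y\mid x)=\mathbb P\{g_d(x,U)\le y\}$ has a density bounded by $C_0$.

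Call this model $\mathcal P$. Assumption 3(i) implies unconfoundedness and places no restriction on the dimension of $U$. Neither the covariate density nor the outcome density is assumed smooth.

### 2.1 Estimation Method

We describe the case $d=1$. For $d=0$, replace $D$ by $1-D$.

Fix a small $\varepsilon\in(0,1/(4p))$ and put
$$k=\lceil1/\varepsilon\rceil,\qquad \ell=1/\lceil n^{1/p-\varepsilon}\rceil,\qquad \delta=n^{-1/p+2\varepsilon}.$$
Partition $[0,1]^p$ into cubes of side $\ell$. A *cellwise polynomial* is a polynomial of degree at most $k$ on each cube. Let $\mathcal Y_n$ be $n+1$ equally spaced points from $-C_0$ to $C_0$. Split the sample into two halves, and carry out Steps 1 and 2 in each.

**Step 1.** Let $\Lambda$ be a $C^\infty$ CDF of a law on $[-1,1]$, and let $\lambda(s)=\Lambda(2s)-\Lambda(s)$. Define
$$F^\delta(y\mid x)=\mathbb E\Lambda\Big(\frac{y-g_1(x,U)}\delta\Big),\qquad m_{y,t}(x)=\mathbb E\lambda\Big(\frac{y-g_1(x,U)}t\Big).$$
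With $t$ running over the values $\delta,\delta/2,\delta/4,\ldots$ that are at least $1/n$, telescoping gives
$$F_1(y\mid x)=F^\delta(y\mid x)+\sum_t m_{y,t}(x)+O(1/n).\tag{1}$$
Let $\mathcal M_{y,t}$ be a smallest set of functions bounded by $2C_0t$ that approximates every $m_{y,t}$ allowed by Assumption 3 within $(t^{2-q}/n)^{1/4}$ in $L_2$. Let $\widehat m_{y,t}$ minimize
$$\sum_iD_i\{\lambda((y-Y_i)/t)-m(X_i)\}^2$$
over $m\in\mathcal M_{y,t}$. Put $\widetilde F_1(y\mid x)=\sum_t\widehat m_{y,t}(x)$. We do not estimate $F^\delta$, because the weights will balance it.

**Step 2.** Divide the half-sample into $k+3$ nearly equal folds $I_a$, indexed cyclically. For a set $S$ of units, let $s_i^S(x)$ be the coefficient of the $i$th response in the cellwise polynomial least-squares fit at $x$. Set these coefficients to zero on a cube if it contains more than $n\ell^p\log n$ units of the half-sample, or if the Gram matrix of the rescaled monomials has an eigenvalue below $n\ell^p/\log n$.

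Let $\widehat\pi_a(x)=\sum_{i\in I_a}s_i^{I_a}(x)D_i$, and let $\bar\pi_a$ be its truncation to $[1/C_0,1]$. For $j\in I_a$, put
$$v_j=\frac1{\bar\pi_{a+2}(X_j)}\sum_{r=0}^k\prod_{u=1}^r\Big\{1-\frac{\widehat\pi_{a+2+u}(X_j)}{\bar\pi_{a+2}(X_j)}\Big\}.$$
This is a nearly unbiased estimate of $1/\pi(X_j)$ that uses no treatment indicator from $I_a\cup I_{a+1}$. Let $T_a$ be the treated units of $I_a$. For $i\in T_{a+1}$, define
$$w_i=v_i-\sum_{j\in I_a}(D_jv_j-1)\,s_i^{T_{a+1}}(X_j).$$
These weights are outcome-free.

**Step 3.** For $y\in\mathcal Y_n$, put
$$\widehat F_1(y)=\frac1n\sum_iD_iw_i1(Y_i\le y)-\frac1n\sum_i(D_iw_i-1)\widetilde F_1(y\mid X_i),\tag{2}$$
where unit $i$ uses the $\widetilde F_1$ fitted on the other half. Extend $\widehat F_1$ as a right-continuous step function, equal to $0$ below $-C_0$ and to $1$ from $C_0$ on.

**Remark 1.** The second sum in (2) is the kind of imbalance that Cai et al. (2024) constrain to be zero. We subtract it, and our first step differs from theirs. Our theorems therefore concern their principle and not their particular estimator. Step 1 uses $\alpha$ and $C_0$, and we do not claim that it is computationally efficient.

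### 2.2 Asymptotic Properties

The symbol $\widetilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-c}$, for any prescribed $c$ and all large $n$, uniformly over $\mathcal P$.

**Proposition 1.** *Let $p/2<\alpha<p-1$. There are cellwise polynomials $P_y$ such that, with high probability, the functions $e_y=F_1(y\mid\cdot)-\widetilde F_1(y\mid\cdot)-P_y$, $y\in\mathcal Y_n$, satisfy $|e_y|\le1$ and*
$$\|e_y\|_2=\widetilde O\big(\ell^\alpha+n^{-1/4}\delta^{(2-q)/4}\big).$$

**Proposition 2.** *Let $\beta\le p/2$. For a half-sample $I$, write $\mathcal I(e)=n^{-1}\sum_{i\in I}(D_iw_i-1)e(X_i)$. Fix a function $e$ with $|e|\le1$. With high probability:*

*(i) $\mathcal I$ vanishes on all cellwise polynomials;*

*(ii) $\max_{i:D_i=1}|w_i-1/\pi(X_i)|=\widetilde O(n^{-p\varepsilon/2}+\ell^\beta)$;*

*(iii) $|\mathcal I(e)|=\widetilde O\{\ell^\beta(\|e\|_2+n^{-1/2})\}$.*

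In particular, with high probability the weights are positive and sum to $n$. The efficient influence function of $F_d(y)$ in the nonparametric model is
$$\psi_d(y,O)=\frac{1(D=d)\{1(Y\le y)-F_d(y\mid X)\}}{\pi(X)^d\{1-\pi(X)\}^{1-d}}+F_d(y\mid X)-F_d(y).$$
We call an estimator *efficient* if it is asymptotically linear with the nonparametric efficient influence function.

**Theorem 1.** *Let $p\ge4$, $p/2<\alpha<p-1$ and $\beta>\beta^*$. If $\varepsilon$ is small enough, depending on $(p,\alpha,\beta)$, then for some $c>0$, with high probability,*
$$\sup_y\Big|\widehat F_d(y)-F_d(y)-\frac1n\sum_i\psi_d(y,O_i)\Big|\le n^{-1/2-c},\qquad d=0,1.\tag{3}$$
*Hence, under each law in $\mathcal P$, $\sqrt n(\widehat F_0-F_0,\widehat F_1-F_1)$ converges weakly in $\ell^\infty(\mathbb R)^2$ to the centered Gaussian process with the covariance of $(\psi_0,\psi_1)$. After truncation to $[0,1]$, the estimator satisfies $\sup_{\mathcal P}\mathbb E\|\widehat F_d-F_d\|_\infty^2=O(1/n)$.*

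### 2.3 The Limit of Outcome-Free Weights

For an estimator $T$ of $F_1(0)$, let
$$R_n(T)=\sup_{\mathcal P}\big[\mathbb E\{T-F_1(0)\}^2\big]^{1/2}.$$
An *outcome-free weighting estimator* is $T=n^{-1}\sum_iD_iW_i1(Y_i\le0)$, where the $W_i$ are measurable functions of $(X_j,D_j)_{j\le n}$. The weights may be negative and may be tailored to the point $y=0$.

**Theorem 2.** *Let $2<\alpha<p-1$.*

*(i) If $\beta>p/2-1$ and $\varepsilon$ is small enough, the conclusions of Theorem 1 hold for (2) with its second sum omitted.*

*(ii) If $\beta<p/2-1$ and $C_0$ is large enough, depending on $(p,\alpha,\beta)$, there is $c>0$ such that, for all large $n$, every outcome-free weighting estimator has $R_n(T)\ge n^{-1/2+c}$.*

Thus, in the setting of Theorem 1 with $C_0$ large and $\beta^*<\beta<p/2-1$, the estimator (2) is efficient while every outcome-free weighting loses a power of $n$.

### 2.4 Optimality

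**Theorem 3.** *Let $p\ge9$, $p/2<\alpha<p-1$ and $\beta<\beta^*$. If $C_0$ is large enough, depending on $(p,\alpha,\beta)$, there is $c>0$ such that, for all large $n$, every estimator has $R_n(T)\ge n^{-1/2+c}$.*

**Remark 2.** The threshold $\beta^*$ exceeds $(p-1)/4$ throughout this range of $\alpha$. Raising the structural smoothness from $p/2$ to almost $p-1$ therefore saves less than a quarter of a derivative of the propensity score.

## 3 Applications

### 3.1 Average Treatment Effect

Neither threshold is present for means.

**Proposition 3.** *Let $p/2<\alpha<p-1$ and $\beta>0$. For small enough $\varepsilon$, the outcome-free estimator $n^{-1}\sum_iD_iw_iY_i$ is efficient for $\mathbb EY(1)$. The same holds for $d=0$, and hence for the ATE.*

### 3.2 Quantile Treatment Effect

Let $Q_d$ be the quantile function of $F_d$, and let $\Delta=Q_1-Q_0$. Define $\widehat Q_d(\tau)=\inf\{y:\widehat F_d(y)\ge\tau\}$ and $\widehat\Delta=\widehat Q_1-\widehat Q_0$.

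**Proposition 4.** *(i) Assume the conditions of Theorem 1. Let $0<\tau_1<\tau_2<1$, and let each $F_d$ have a positive continuous density $f_d$ on a neighborhood of $[Q_d(\tau_1),Q_d(\tau_2)]$. Then, uniformly in $\tau\in[\tau_1,\tau_2]$,*
$$\sqrt n\{\widehat\Delta(\tau)-\Delta(\tau)\}=\frac1{\sqrt n}\sum_i\Big\{\frac{\psi_0(Q_0(\tau),O_i)}{f_0(Q_0(\tau))}-\frac{\psi_1(Q_1(\tau),O_i)}{f_1(Q_1(\tau))}\Big\}+o_p(1).$$

*(ii) Under the conditions of Theorem 3, its lower bound also holds for estimating $\Delta(1/2)$. This remains true if the conditional outcome densities are required to be at least $1/120$ on $[-30,30]$.*

## 4 Conclusion

In the smooth nonseparable model studied here, estimated conditional CDFs give efficiency where no outcome-free weights reach the root-$n$ rate. For $p\ge9$ and $p/2<\alpha<p-1$, removing their imbalance attains the weakest possible smoothness requirement on the propensity score, apart from the boundary value. We have not settled the two boundary values of $\beta$, the optimality of $\beta^*$ for $4\le p\le8$, or the unrestricted threshold for $\alpha\le p/2$.

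# Appendix

## A Proofs of Propositions 1 and 2 and Theorems 1 and 2(i)

**Lemma 1.** *If $p/2<\alpha<p-1$, then $\log|\mathcal M_{y,t}|\le Cn^{1/2}t^{-q/2}\log n$.*

**Proof of Lemma 1:** Write $g=g_1(\cdot,U)$. Let $h$ run over dyadic side lengths, from the largest $h_0$ with $h_0^\alpha\le t$ down to $h^\alpha\asymp n^{-2}$. On each dyadic cube of side $h$, let $g_h$ be the Taylor polynomial of $g$, with coefficients rounded to multiples of $n^{-2}$. Then $|g-g_h|\le Ch^\alpha$.

Up to an error $O(1/n)$, the function $\lambda((y-g)/t)$ is the sum of the atoms
$$1_Q\,\lambda\Big(\frac{y-g_{h_0}}t\Big),\qquad 1_Q\Big\{\lambda\Big(\frac{y-g_h}t\Big)-\lambda\Big(\frac{y-g_{2h}}t\Big)\Big\}\quad(h<h_0),$$
where $Q$ has side $h_0$ or $h$, respectively. All atoms belong to a fixed set of at most $n^C$ functions.

An atom of side $h$ is bounded by $Ch^\alpha/t$ and supported in $\{|g-y|\le Ct\}$. By Assumption 3(iii), this set has expected volume at most $Ct$. If it meets $Q$, then $|g-y|\le C(t+h)$ at the center of $Q$. So the expected number of cubes it meets is at most $Ch^{-p}(t+h)$. By Cauchy–Schwarz, the expected sum of the $L_2$ norms of all atoms is at most
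$$C\sum_{h\le h_0}\frac{h^\alpha}t\{t\,h^{-p}(t+h)\}^{1/2}\le Ct^{(1-q)/2}=:W .$$
Here we used $\alpha>p/2\ge1$.

Thus $m_{y,t}$ is within $O(1/n)$ of a convex combination of zero and of atoms rescaled to norm $W$. We apply Maurey's argument (Pisier, 1981). An average of $J$ independent draws from this combination has mean squared error at most $W^2/J$. Taking $J\asymp W^2(t^{2-q}/n)^{-1/2}\asymp n^{1/2}t^{-q/2}$ gives the required accuracy, and there are at most $n^{CJ}$ such averages. Since $|m_{y,t}|\le2C_0t$, truncating them at that level does not increase the error. □

**Proof of Proposition 1:** The excess squared loss $Z$ of $m\in\mathcal M_{y,t}$ over $m_{y,t}$ has mean $\mathbb EZ\asymp\|m-m_{y,t}\|_2^2$. The response is bounded by one and has conditional variance at most $2C_0t$. Hence $|Z|\le Ct$ and $\mathbb EZ^2\le Ct\,\mathbb EZ$. Bernstein's inequality and a union bound give, with high probability,
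$$\|\widehat m_{y,t}-m_{y,t}\|_2^2\le C(t^{2-q}/n)^{1/2}+Ct(\log|\mathcal M_{y,t}|+\log n)/n=\widetilde O\{(t^{2-q}/n)^{1/2}\}.$$
Because $q<2$, the errors sum over $t\le\delta$ to $\widetilde O(n^{-1/4}\delta^{(2-q)/4})$. Their sup norms sum to $O(\delta)$.

It remains to approximate $F^\delta$. On a cube of side $\ell$, replace $g$ by its Taylor polynomial. This changes $F^\delta$ by $O(\ell^\alpha)$, because $\Lambda$ is monotone and $F^\delta$ is $C_0$-Lipschitz in $y$. The resulting function of $x$ has derivatives of order $k+1$ bounded by $C\delta^{-k-1}$. It is therefore within $C(\ell/\delta)^{k+1}\le C/n$ of a polynomial of degree $k$. Now use (1). □

**Proof of Proposition 2:** We have $n\ell^p\asymp n^{p\varepsilon}$. Every expected Gram matrix has smallest eigenvalue at least $cn\ell^p$. By Bernstein's inequality, with high probability no fit is set to zero. In all cases $|s_i^S(x)|=\widetilde O(1/(n\ell^p))$, sums of these absolute values over the units of a cube are $\widetilde O(1)$, and $|v_j|=\widetilde O(1)$.

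The definition of the weights gives
$$n\mathcal I(e)=\sum_a\sum_{j\in I_a}(D_jv_j-1)\Big\{e(X_j)-\sum_{i\in T_{a+1}}s_i^{T_{a+1}}(X_j)e(X_i)\Big\}.\tag{A.1}$$
Least squares reproduces polynomials, which proves (i).

Condition on covariates for which no fit on a full fold is set to zero. Then $\mathbb E\widehat\pi_a(x)=\pi(x)+\widetilde O(\ell^\beta)$. By Hoeffding's inequality, all $\widehat\pi_a(X_j)-\pi(X_j)$ are $\widetilde O(n^{-p\varepsilon/2}+\ell^\beta)$ with high probability. Hence so are all $v_j-1/\pi(X_j)$. Given fold $a+1$, the same inequality bounds $\sum_{j\in I_a}\{D_j/\pi(X_j)-1\}s_i^{T_{a+1}}(X_j)$ by $\widetilde O(n^{-p\varepsilon/2})$. This proves (ii).

Independence of the folds and the geometric sum formula give
$$\mathbb E(D_jv_j)-1=-\mathbb E\{1-\pi(X_j)/\bar\pi_{a+2}(X_j)\}^{k+1}+\widetilde O(\ell^\beta)=\widetilde O(\ell^\beta).$$
The braces in (A.1) depend only on fold $a+1$, which is independent of $D_jv_j$. So the conditional mean of $\mathcal I(e)$ is $\widetilde O(\ell^\beta\|e\|_n)$, where $\|\cdot\|_n$ is the empirical $L_2$ norm.

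Different cubes contribute independently to (A.1), and a cube $Q$ contributes $\widetilde O(\sum_{X_i\in Q}|e(X_i)|)$. By Hoeffding's inequality and Cauchy–Schwarz, $\mathcal I(e)$ deviates from its mean by $\widetilde O(\ell^{p/2}\|e\|_n)$. Finally, $\ell^{p/2}\le\ell^\beta$, and Bernstein's inequality gives $\|e\|_n=\widetilde O(\|e\|_2+n^{-1/2})$. This proves (iii). □

**Proof of Theorems 1 and 2(i):** Both thresholds are below $p/2$, so we may assume $\beta\le p/2$. At a grid point, the expression inside the absolute value in (3) equals
$$\frac1n\sum_iD_i\Big\{w_i-\frac1{\pi(X_i)}\Big\}\{1(Y_i\le y)-F_1(y\mid X_i)\}+\frac1n\sum_i(D_iw_i-1)(F_1-\widetilde F_1)(y\mid X_i).$$
The first term is $O(n^{-1/2-c})$ by Proposition 2(ii) and Hoeffding's inequality given all $(X_i,D_i)$.

For the second, treat each half conditionally on the other. Propositions 1 and 2 bound it by
$$\widetilde O\big(\ell^{\alpha+\beta}+\ell^\beta n^{-1/4}\delta^{(2-q)/4}+\ell^\beta n^{-1/2}\big).$$
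This is $O(n^{-1/2-c})$ for small $\varepsilon$, since $\alpha>p/2$ and
$$\frac\beta p+\frac14+\frac{2-q}{4p}>\frac12\iff\beta>\beta^* .$$

For Theorem 2(i), take $\widetilde F_1=0$. By Assumption 3, $F_1(y\mid\cdot)$ is Lipschitz, so it is within $C\ell$ of a cellwise constant. The second term is then $\widetilde O(\ell^{1+\beta}+\ell^\beta n^{-1/2})$, which suffices when $1+\beta>p/2$.

A union bound covers the grid. Between adjacent grid points, $F_1+n^{-1}\sum_i\psi_1(\cdot,O_i)$ varies by $\widetilde O(1/n)$ with high probability. This proves (3).

The families $1(Y\le y)$ and $F_d(y\mid X)$ are bounded and monotone in $y$. Hence $\{\psi_d(y,\cdot)\}$ has $L_2$ bracketing numbers $O(\epsilon^{-2})$, uniformly over $\mathcal P$. The remaining claims follow from the bracketing central limit theorem and maximal inequalities (van der Vaart and Wellner, 1996, Sections 2.5 and 2.14). □

## B Proofs of Theorems 2(ii) and 3

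### B.1 Random Surfaces

Write $x=(x',x_p)$. Fix large integers $L$ and $N$. For an integer $\varsigma\to\infty$, put
$$\varrho=\varsigma^\alpha,\qquad h_l=\varsigma^{-l},\qquad\delta_l=h_l^\alpha,\qquad\theta_l=\delta_l/h_l,\qquad c_*=1/(20p).$$
In this appendix $\delta=\delta_L$. We choose $\varsigma$ so that $\delta$ is asymptotic to a prescribed negative power of $n$.

The parameters are chosen in order: first a small $\varepsilon$, then $L$, then $N$. In factors $\varrho^C$, the exponent depends only on $p$. Since $\varrho=\delta^{-1/L}$, we can take $L$ so large that all these factors are at most $n^\varepsilon$. Other constants may depend on $L$ and $N$. A quantity is *negligible* if it is $O(n^{-c})$ with $c$ as large as we wish once $N$ is large.

**Squares.** Take a rooted tree of depth $L$ in which each internal node has $\kappa$ children. We use $\kappa=1$ (a *single surface*) or $\kappa=\lfloor c_*\varrho/10\rfloor^2$ (a *bundle*). A bundle has $\kappa^L\asymp\delta^{-2}$ leaves.

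Attach to each node $v$ of depth $l$ a square $S_v\subset\mathbb R^2$ with center $o_v$ and half-side $10\delta_l$. The root square is centered at zero. The squares of the children of $v$ have disjoint interiors and lie within sup-distance $c_*\delta_l$ of $o_v$.

**Surfaces.** Let $\mathcal D$ be the grid of spacing $\varsigma^{1-\alpha}$ in $[-c_*,c_*]^{p-1}$, so that $|\mathcal D|\asymp\varrho^{p-1-q}$. Give the children of each node disjoint subsets of $\mathcal D$, each of size $\lfloor|\mathcal D|/\kappa\rfloor$.

Let $\chi_0$ be smooth with values in $[0,1]$, supported in $(-1/2,1/2)^{p-1}$, and equal to one on $[-1/4,1/4]^{p-1}$. The cubes of level $l$ partition $[0,1]^{p-1}$ and have side $h_l$ and centers $c_Q$. For $v$ of depth $1\le l\le L-2$, put
$$\Theta_v(x')=\sum_{Q\text{ of level }l}\chi_0\Big(\frac{x'-c_Q}{h_l}\Big)\,\theta_l\,\omega_{v,Q}^T(x'-c_Q).$$
The *digits* $\omega_{v,Q}$ are independent and uniform on the subset given to $v$. At the root, put $\Theta_v(x')=\omega_0+\omega^Tx'$, where $\omega_0$ and the coordinates of $\omega$ are independent with a fixed $C^\infty$ density supported in $[-c_*,c_*]$. At depths $L-1$ and $L$, put $\Theta_v=0$.

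For a leaf $v$, define
$$\Gamma_v=\tfrac12-o_{v,1}+\sum_{u\text{ ancestor of }v}\Theta_u,\qquad \chi(x')=\prod_{l=1}^{L-2}\ \sum_{Q\text{ of level }l}\chi_0\Big(\frac{2(x'-c_Q)}{h_l}\Big).$$
A function whose derivatives of each order $j\le\lceil\alpha\rceil$ are $O(h^{\alpha-j})$, with $h\le1$, has bounded $C^\alpha$ norm. Hence $\|\Gamma_v\|_{C^\alpha}\le C$. Also $\Gamma_v\in[1/4,3/4]$ and $\int\chi^2\ge c$. Within each cube of level $L-2$, every $\Gamma_v$ is affine on the support of $\chi$.

**Signals.** Let $\varphi\ne0$ be the $N$th derivative of a smooth function supported in $(-1,1)$, scaled so that $|\varphi'|\le1/2$. Let $Z$ have a $C^\infty$ density supported in $[1,2]$, and put
$$\varphi_1(z,s)=\partial_s\mathbb E\varphi(s/Z-z).$$
This function vanishes for $|z|>|s|+1$. Integrating by parts $N$ times in the variable $1/Z$ therefore gives
$$|\varphi_1(z,s)|\le C(1+|z|+|s|)^{-N}.\tag{B.1}$$
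With independent random signs $\sigma_v$ and sums over leaves, define
$$\eta(x)=\chi(x')\sum_v\sigma_v\varphi\Big(\frac{\Gamma_v(x')-x_p}\delta\Big),\qquad \zeta(x,y)=\chi(x')\sum_v\sigma_v\varphi_1\Big(\frac{x_p-\Gamma_v(x')}\delta,\frac y\delta\Big).$$
Then $\int\eta=0$, $\mathbb E\eta=0$ and $\mathbb E\|\eta\|_2^2\asymp\kappa^L\delta$. Since $\omega_0$ has a bounded density, $\mathbb E\eta(x)^2\le C\kappa^L\delta$ for each $x$.

**Lemma 2.** *Let $(\tilde\eta,\tilde\zeta)$ be an independent copy of $(\eta,\zeta)$. The following hold for all large $n$ and all integers $j\ge1$.*

*(i) For a bundle with $p-1>2q+4$,*
$$\mathbb E|\langle\eta,\tilde\eta\rangle|^j\le j!\,(\varrho^C\delta^{1+q})^j,\qquad\mathbb E|\langle\zeta,\tilde\zeta\rangle|^j\le j!\,(\varrho^C\delta^{2+q})^j.$$

*(ii) For a single surface with $\alpha>2$,*
$$\mathbb E|\langle\eta,\tilde\eta\rangle|^j\le j!\,(\varrho^C\delta^{1+q})^j\,\delta^{p-2q}.$$

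**Proof of Lemma 2:** Condition on the second copy. A *cell* of depth $l\le L-2$ is a pair $(v,Q)$ of a node of depth $l$ and a cube of level $l$. Cells form a tree. The *slope* of a cell is $\omega+\sum_{i=1}^l\theta_i\omega_{v_i,Q_i}$, summed along its path from the root.

If two nodes first separate at depth $i\le l$, their digits there are distinct. Their slopes on a common cube then differ in sup norm by at least $\theta_{i+1}(1-4c_*)\ge0.8\,\theta_{l+1}$.

Call a cell of the first copy *alive* if some cell of the second copy, with the same depth and cube, has slope within $\theta_{l+1}/4$ of its own. This *partner* is unique by the separation just shown. The parent of a live cell is alive, and its partner is the parent of the partner, because $\theta_{l+1}/4+2c_*\theta_l\le\theta_l/4$.

Consider the children of a live cell. There are $\varrho^q$ subcubes. On each, each of the partner's $\kappa$ children can be matched by at most one digit, and that digit is available to at most one sibling. The children are therefore alive independently, with probabilities summing to at most
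$$\lambda_*=C\kappa^2\varrho^{2q-p+1}.$$
This tends to zero in both cases, since $\alpha>2$ means $p-1>2q$.

Let $\mathcal N$ count the live cells of depth $L-2$. Let $z_l$ bound the conditional mean of $e^{\mathcal N'}-1$, where $\mathcal N'$ counts those descending from a given live cell of depth $l$. We may take $z_{L-2}=e-1$ and $z_l=\exp(\lambda_*z_{l+1})-1\le2\lambda_*z_{l+1}$. Hence
$$\mathbb E\mathcal N^j\le j!\,\mathbb E(e^{\mathcal N}-1)\le2\,j!\,(2\lambda_*)^{L-2}.\tag{B.2}$$

Now split each inner product by pairs of leaves and by cubes $Q$ of level $L-2$. By (B.1), extending the $x_p$ integral to $\mathbb R$ causes a negligible error. Each term is then, up to sign,
$$\delta^i\int_Q\chi^2\,\Psi\{(\Gamma_v-\tilde\Gamma_{\tilde v})/\delta\}\,dx',$$
with $i=1$ for $\eta$ and $i=2$ for $\zeta$. Here $\Psi$ is the autocorrelation of $\varphi$, or of $\varphi_1$ in its first argument. It is bounded and is the $N$th derivative of a bounded function.

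If the cells above the two leaves are not partners, the slopes differ by more than $\theta_{L-1}/4$. Each integration by parts gains a factor $C\delta/(\theta_{L-1}h_L)=C\varsigma^{1-\alpha}$, so these terms are negligible in total. Each pair of partners contributes at most $C\kappa^4h_{L-2}^{p-1}\delta^i\le\varrho^C\delta^{i+q}$. With (B.2), this proves (i).

For (ii), a live cell contributes to $\langle\eta,\tilde\eta\rangle$ only if the two surfaces come within $2\delta$ of each other on $Q\cap\operatorname{supp}\chi$. Their difference varies there by at most $\varrho^C\delta$. Given everything except $\omega_0$, this event has probability at most $\varrho^C\delta$, and $\mathcal N$ does not depend on $\omega_0$. The number $\mathcal N_0$ of contributing cells thus satisfies
$$\mathbb E\mathcal N_0^j\le\mathbb E(\mathcal N_0\mathcal N^{j-1})\le\varrho^C\delta\,\mathbb E\mathcal N^j .$$
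For $\kappa=1$, the right side of (B.2) is at most $j!\,\varrho^C\delta^{p-1-2q}$. This proves (ii). □

**Lemma 3.** *For a bundle, let $\mathcal C(x,y,\tilde x)=\mathbb E\,\zeta(x,y)\eta(\tilde x)$. Then $|\mathcal C|\le C\delta^{-1}(1+|y|/\delta)^{-N}$. Moreover, $\mathcal C$ is uniformly negligible where $|x-\tilde x|_\infty>n^\varepsilon\delta$.*

**Proof of Lemma 3:** The signs remove all terms involving two different leaves. A given leaf contributes to $\eta(\tilde x)$ with probability $O(\delta)$, so (B.1) gives the first bound.

Let $|x-\tilde x|_\infty>n^\varepsilon\delta$. Suppose first that $|x'-\tilde x'|_\infty\le n^{\varepsilon/2}\delta$. Since $\Gamma_v$ is Lipschitz, a leaf contributing to $\eta(\tilde x)$ has $|x_p-\Gamma_v(x')|\ge n^\varepsilon\delta/2$, and (B.1) applies.

Otherwise, $|x_i-\tilde x_i|>n^{\varepsilon/2}\delta$ for some $i<p$. Change variables from $(\omega_0,\omega)$ to $(\omega_0+\omega^Tx',\omega)$. With the first variable fixed, the $\varphi_1$ factor does not depend on $\omega$. Integrating the $\varphi$ factor by parts $N$ times in $\omega_i$ gives $O(n^{-N\varepsilon/2})$ for each leaf. □

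For $|w|\le1$, let $J(w,\cdot)$ be the inverse of $s\mapsto s+w\varphi(s)$. The function $J$ is smooth and maps $[-10,10]$ onto itself. If $S$ is uniform on that interval, then
$$\mathbb P\{J(w,S)\le s\}=\mathbb P(S\le s)+w\varphi(s)/20.\tag{B.3}$$
The next lemma places a whole bundle inside a structural function. When its amplitude $A$ is zero, the bundle leaves no trace in the law of the outcome.

**Lemma 4.** *Fix a bundle and $A\in[-1,1]$. There is a random function $G$ with $\|G\|_{C^\alpha}\le C$ such that each $G(x)$ has a bounded density on $[-10,10]$ and*
$$\mathbb P\{G(x)\le y\}=\mathbb P(S\le y)+\frac{A\delta^2}{20}\chi(x')\sum_v\sigma_v\varphi\Big(\frac{y-x_p+\Gamma_v(x')}\delta\Big).$$
*Moreover, for each $x$ and $j\ge1$, at most $Cj/\delta$ leaves satisfy $|x_p-\Gamma_v(x')|\le j\delta$.*

**Proof of Lemma 4:** Choose a smooth divergence-free vector field supported in $(-10,10)^2$ and equal to $(1,0)$ on $[-5,5]^2$. The rotated gradient of a cutoff of the second coordinate is such a field. Its flow $\Phi_s$ preserves area. For $|s|\le2$, it translates $[-1,1]^2$ by $(s,0)$.

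Put $d_v(x)=-\Theta_v(x')$ at internal nodes other than the root, and $d_v(x)=x_p-1/2-\Theta_v(x')$ at the root. For an internal node of depth $l$, map $S_v$ onto itself by
$$u\mapsto o_v+\delta_l\,\Phi_{d_v(x)/\delta_l}\{(u-o_v)/\delta_l\}.$$
This map preserves area and translates the children's squares by $(d_v(x),0)$.

Draw a point uniformly from the root square. If it lies in a leaf square, change its first coordinate from $o_{v,1}+\delta s$ to $o_{v,1}+\delta J(A\sigma_v\chi(x'),s)$. Then apply the maps of depths $L-1,\ldots,0$, in that order. Let $G(x)$ be the first coordinate of the result.

For each starting point, $G$ is a sum of at most $L+1$ terms. Apart from constants, the term of depth $l$ has $j$th derivatives $O(\delta_lh_l^{-j})$. Hence $\|G\|_{C^\alpha}\le C$.

If $A=0$, all maps preserve area, so $G(x)$ is uniform. In general the planar density increases by a factor of at most $3/2$. Changing $A$ affects only the leaf squares. Each has probability $\delta^2$, and on it
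$$G(x)=x_p-\Gamma_v(x')+\delta J(A\sigma_v\chi(x'),S).$$
The stated formula follows from (B.3).

Finally, the translated leaf squares have disjoint interiors, and their centers have first coordinates $x_p-\Gamma_v(x')$. Comparing areas gives the count. □

### B.2 Outcome-Free Weights

**Proof of Theorem 2(ii):** Let $r=R_n(T)$. We may assume $r\le1$. Note that $p\ge4$. Put
$$\delta\sim n^{-1/p-\varepsilon},\qquad r_n=n^{-1/2+\varepsilon},\qquad b=r_n/\delta,\qquad M=\lceil\varrho/\delta\rceil .$$
Draw $M$ independent single surfaces $\Gamma_m$, with signs $\sigma_m$ and signals $\eta_m$.

Let $\mathcal G$ be the event that, for all $x'$ and $s$, at most $C_1\varrho$ of them satisfy $|\Gamma_m(x')-s|\le10\delta$. Chernoff's inequality on a grid shows that $\mathbb P(\mathcal G^c)$ is negligible for large $C_1$. Let $\mathcal G_m\supset\mathcal G$ be the same event with surface $m$ omitted.

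Let $\mathbb P(D=1)=1/2$. Let $X$ be uniform given $D=1$ and have density $1+b\sum_m\eta_m$ given $D=0$. Let $Y(0)$ be uniform on $[-30,30]$. With probability $1/2$, let $Y(1)$ have that law too. With probability $1/(2M)$ for each $m$, let
$$Y(1)=X_p-\Gamma_m(X')+\delta J(A\sigma_m\chi(X'),S),\qquad A\in\{0,1\}.$$
On any $\mathcal G_m$, the conditional outcome density is bounded and $\|b\sum_j\eta_j\|_{C^\beta}\le C\varrho b\delta^{-\beta}$. This tends to zero for small $\varepsilon$, because $1+\beta<p/2$. Since $\pi=1/(2+b\sum_j\eta_j)$, the law belongs to $\mathcal P$. The same is true with $\eta_m$ removed from the law of $X$.

For any law of $(X,D)$ allowed in $\mathcal P$, we may take $Y(1)$ uniform on $[-30,30]$ and independent of $X$. The conditional variance of $T$ then gives
$$\mathbb E\sum_iD_iW_i^2\le4n^2r^2.\tag{B.4}$$

By (B.3), changing $A$ from $0$ to $1$ adds $\sum_m\eta_m/(40M)$ to $F_1(0\mid\cdot)$. It leaves the law of the weights unchanged. Both biases are at most $r$, so on $\mathcal G$,
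$$\frac1{40M}\Big|\sum_mV_m-\frac b2\Big\|\sum_m\eta_m\Big\|_2^2\Big|\le2r,\qquad V_m=\frac1n\sum_i\mathbb E\{D_iW_i\eta_m(X_i)\mid\eta_1,\ldots,\eta_M\}.\tag{B.5}$$
We average (B.5) over $\mathcal G$. By (B.4), replacing $\mathcal G$ by $\mathcal G_m$ in the term $V_m$ causes a negligible error.

Fix the other surfaces in $\mathcal G_m$, and let $P_{-m}$ be the law of $(X,D)$ without $\eta_m$. The full law has density $1+u$ with respect to $P_{-m}$, where
$$u=(1-D)\,b\,\eta_m\Big/\Big(1+b\sum_{j\ne m}\eta_j\Big)$$
has mean zero. Write $\mathbb E_m$ for the average over surface $m$ and its sign. Then
$$\mathbb E_mV_m=\frac1n\sum_i\mathbb E_{P_{-m}}(D_iW_i\,\Xi_i),\qquad\Xi_i=\mathbb E_m\Big[\eta_m(X_i)\prod_{j\ne i}\{1+u(X_j,D_j)\}\Big].$$

Expand the product. Terms indexed by different subsets are orthogonal, and the empty subset contributes $\mathbb E_m\eta_m=0$. Also $\|\mathbb E\eta^{\otimes j}\|_2^2=\mathbb E\langle\eta,\tilde\eta\rangle^j$. Lemma 2(ii) gives
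$$\mathbb E_{P_{-m}}(D_i\Xi_i^2)\le\sum_{j\ge1}\frac{(Cnb^2)^j}{j!}\,\mathbb E\langle\eta,\tilde\eta\rangle^{j+1}\le\varrho^Cnb^2\delta^{p+2}.$$
The series is dominated by the bound on its first term, because $nb^2\varrho^C\delta^{1+q}\le n^{3\varepsilon}\delta^{q-1}\to0$ for small $\varepsilon$. This is where $\alpha<p-1$ is used.

By Cauchy–Schwarz and (B.4),
$$|\mathbb E_mV_m|\le\varrho^C\,r\,nb\,\delta^{1+p/2}\le Cr\,n^{2\varepsilon-p\varepsilon/2}\le Cr.$$
On the other hand, $\mathbb E\|\sum_m\eta_m\|_2^2\asymp M\delta$. So (B.5) yields $r_n=b\delta\le Cr$, up to a negligible term. The claim follows with $c=\varepsilon/2$. □

### B.3 Arbitrary Estimators

We use two identities for a Poisson process with finite intensity $\mu$ (Last and Penrose, 2017, Chapters 18 and 19). For a bounded functional $T$, let $\nabla_zT$ be its change when the point $z$ is added, and let $T_j=\mathbb E_\mu\nabla^jT$. For bounded $u\ge-1$,
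$$\operatorname{Var}_\mu T=\sum_{j\ge1}\frac{\|T_j\|_{L_2(\mu^j)}^2}{j!},\qquad\mathbb E_{(1+u)\mu}T=\sum_{j\ge0}\frac1{j!}\int T_j\,u^{\otimes j}\,d\mu^j.\tag{B.6}$$

**Proof of Theorem 3:** Since $p\ge9$ and $q<2$, Lemma 2(i) applies. Put
$$\delta\sim n^{-1/p-3\varepsilon},\qquad r_n=n^{-1/2+\varepsilon},\qquad b=r_n/\delta,$$
$$M=\lceil n^{1/2+\varepsilon}\delta^{2+q/2}\rceil,\qquad a=\frac{\delta^2}{40M}\asymp n^{-1/2-\varepsilon}\delta^{-q/2}.$$
For small $\varepsilon$, we have $M\to\infty$.

*Step 1: two priors.* By the invertibility of Vandermonde matrices, there is a signed measure $\nu$ on $[-1,1]$ with total variation one, nonzero first moment $c_N$, and vanishing moments of orders $0,2,3,\ldots,N$. Then
$$\Pi_\pm=|\nu|\otimes|\nu|\pm\nu\otimes\nu$$
are probability measures. Draw $M$ independent bundles and, independently, pairs $(A_m,B_m)$ from $\Pi_+$ or $\Pi_-$.

Let $Y(0)$ be uniform on $[-30,30]$. With probability $1/2$, let $Y(1)$ have that law too. With probability $1/(2M)$ for each $m$, let $Y(1)=ZG_m(X)$, where $G_m$ is given by Lemma 4 with amplitude $A_m$. Assumption 3 holds. The conditional density $f(y\mid x)$ of $Y(1)$ is at least $1/120$ on $[-30,30]$, and
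$$f(y\mid x)=f^\circ(y)+\frac a\delta\sum_mA_m\zeta_m(x,y),\qquad F_1(0\mid x)=\frac12+e(x),\qquad e=a\sum_mA_m\eta_m.\tag{B.7}$$
The density $f^\circ$ does not depend on $x$ or on the bundles, and it is constant on $[-10,10]$.

Partition $[0,1]^p$ into $K\asymp n^{1+p\varepsilon}$ equal boxes, whose side is of order $n^{2\varepsilon}\delta$. Let $\gamma$ be a smooth cutoff that vanishes within $n^\varepsilon\delta$ of the box boundaries and equals one beyond twice that distance. On each box independently, draw $i\sim\operatorname{Bin}(N,1/2)$ and put
$$t=\frac i{2N},\qquad H=\frac{(-1)^i}{1+t}.$$
Then $\mathbb EH=2^{-N}\int_0^1(1-s^{1/(2N)})^Nds>0$.

Let $\xi=b\sum_mB_m\eta_m$. Give $(X,D)$ a density proportional to $1+t(x)$ for $D=1$ and to $1+t(x)+H(x)\gamma(x)\xi(x)$ for $D=0$. By Lemma 4, at most $CM/\delta$ leaves contribute at any $x$. Hence, for every draw,
$$\|\xi\|_\infty\le CbM/\delta\le Cn^{2\varepsilon}\delta^{q/2}\to0.\tag{B.8}$$
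So Assumption 1 and overlap hold.

Apply Hoeffding's inequality to the signs, for $\xi$ and its derivatives on a polynomially fine grid. Outside an event of negligible probability,
$$\|\xi\|_{C^\beta}\le Cb(M/\delta)^{1/2}\delta^{-\beta}\log n=n^{O(\varepsilon)}\delta^{\beta^*-\beta}.$$
This tends to zero for small $\varepsilon$. The same bound holds for $H\gamma\xi/(1+t)$, because $H$ and $t$ are constant on boxes and $\gamma$ vanishes near their boundaries. Since $1/\pi=2+H\gamma\xi/(1+t)$, the law belongs to $\mathcal P$ outside that event. This holds for any values of the amplitudes in $[-1,1]$.

*Step 2: the targets are separated.* We have
$$F_1(0)-\frac12=\frac{2\int(1+t)e+\int H\gamma\xi e}{2\int(1+t)+\int H\gamma\xi}.$$
Given the bundles and amplitudes, the first integral in the numerator has mean zero and standard deviation $O(K^{-1/2})=o(r_n)$. The denominator differs from $5/2$ by a term of mean absolute value $O(K^{-1/2})$ and a term controlled by (B.8). Also
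$$\mathbb E\Big|\int H\gamma\xi e\Big|\le(\mathbb E\|\xi\|_2^2\;\mathbb E\|e\|_2^2)^{1/2}\le CabM/\delta\le Cr_n.$$
The cutoff differs from one on a set of measure $O(n^{-\varepsilon})$, so $\mathbb E\int\gamma\eta^2\asymp1/\delta$. Consequently $\mathbb E_\pm|F_1(0)-1/2|\le Cr_n$, and
$$\mathbb E_+F_1(0)-\mathbb E_-F_1(0)=\tfrac45c_N^2\,\mathbb EH\;abM\;\mathbb E\!\int\!\gamma\eta^2+o(r_n)\ge cr_n.\tag{B.9}$$

*Step 3: Poisson sampling.* Take an estimator with worst-case risk $r$, truncated to $[0,1]$. The control outcomes have a fixed law independent of everything else, so we average them out.

Consider a Poisson process of treated points $z=(x,y)$ and control points $\tilde x$, with intensities
$$2n\{1+t(x)\}f(y\mid x),\qquad 2n(1+t+H\gamma\xi)(\tilde x).$$
Keep each point with probability $1/2$. Let $T^0$ be the average of the estimator over all ordered samples of $n$ distinct kept points, or zero if there are fewer than $n$. The latter event has exponentially small probability. So $T^0$ has root mean squared error at most $r$ on $\mathcal P$, up to a negligible term that we absorb in $r$.

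Let $T$ be the conditional mean of $T^0$ given the full process. Under intensity $\mu$ we have $T_j=2^{-j}T_j^0$, where $T^0_j$ is computed under $\mu/2$. Applying (B.6) to $\nabla^2T$ and to $T^0$ gives
$$\int\mathbb E_\mu(\nabla^2T)^2d\mu^2=\sum_{j\ge2}\frac{j(j-1)}{2^j}\,\frac{\|T^0_j\|^2_{L_2((\mu/2)^j)}}{j!}\le\operatorname{Var}T^0.\tag{B.10}$$
The right side is at most $r^2$ for laws in $\mathcal P$, and at most one always.

*Step 4: changing one bundle.* Replace $\Pi_-$ by $\Pi_+$ for one bundle at a time. At the $m$th replacement, condition on the box variables and on the other bundles and their amplitudes. Let $\mu$ be the intensity with $A_m=B_m=0$. By (B.7), $\mu$ does not depend on bundle $m$.

The full intensity is $(1+u)\mu$. Here $u$ is $A_m(a/\delta)\zeta_m$ on treated points and $B_mb\eta_m$ on control points, each times a bounded function that does not depend on bundle $m$. Let $\mathbb E_m$ average over that bundle with its amplitudes fixed. Lemma 2(i) gives
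$$\|\mathbb E_mu^{\otimes j}\|^2_{L_2(\mu^j)}\le(Cn)^j\,\mathbb E\Big(\frac{a^2}{\delta^2}|\langle\zeta,\tilde\zeta\rangle|+b^2|\langle\eta,\tilde\eta\rangle|\Big)^j\le j!\,(Cn^{-\varepsilon})^j.$$
The last step uses $na^2\delta^q\asymp n^{-2\varepsilon}$ and $nb^2\delta^{1+q}=n^{2\varepsilon}\delta^{q-1}\le n^{-2\varepsilon}$.

Integrate the expansion (B.6) against $\Pi_+-\Pi_-=2\nu\otimes\nu$. Since $\|T_j\|^2\le j!$, the terms with $j>N$ are negligible in total. Among the others, only the coefficient of $A_mB_m$ survives. Up to a negligible error, the mean of $T$ therefore changes by the average of
$$8c_N^2\,n^2\,\frac{ab}\delta\iint\mathbb E_\mu(\nabla_z\nabla_{\tilde x}T)\,\{1+t(x)\}H(\tilde x)\gamma(\tilde x)\,\mathcal C(z,\tilde x)\,dz\,d\tilde x.\tag{B.11}$$
By Lemma 3, we may restrict the integral to $|x-\tilde x|_\infty\le n^\varepsilon\delta$. On that region, $x$ and $\tilde x$ lie in the same box whenever $\gamma(\tilde x)\ne0$. The $L_2$ norm of $\mathcal C$ over the region is at most $C\delta^{-1/2}(n^\varepsilon\delta)^{p/2}\le C(n\delta)^{-1/2}$.

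*Step 5: the remaining pairs.* For a given box, let $\mu^0$ be $\mu$ with the term $H\gamma\xi$ deleted on that box.

First replace $\mu$ by $\mu^0$ in (B.11). The intensity $\mu^0$ depends on the box's variable $t$ only through the factor $1+t$, and it gives the box mass $O(n/K)$. By (B.6), the function $t\mapsto\mathbb E_{\mu^0}\nabla_z\nabla_{\tilde x}T$ has $N$th derivative $O\{(n/K)^N\}$. Since $(1+t)H=(-1)^i$, averaging over $t$ takes an $N$th finite difference of this function. The result is negligible.

It remains to bound the error from this replacement. The chi-squared divergence of the Poisson law $\mu^0$ from $\mu$ is $\exp\{\int(d\mu^0/d\mu-1)^2d\mu\}-1$. By (B.8) and Cauchy–Schwarz,
$$|(\mathbb E_\mu-\mathbb E_{\mu^0})\nabla_z\nabla_{\tilde x}T|\le Cn^{2\varepsilon}\delta^{q/2}\{\mathbb E_\mu(\nabla_z\nabla_{\tilde x}T)^2\}^{1/2}.$$
The density of $\mu$ is at least $cn$. So by (B.10), the last factor has Lebesgue $L_2$ norm at most $Cr/n$, outside an event of negligible prior probability. Summing over the $M$ replacements gives, up to negligible terms,
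$$|\mathbb E_+T-\mathbb E_-T|\le CM\,n^2\frac{ab}\delta\cdot n^{2\varepsilon}\delta^{q/2}\cdot\frac rn\cdot(n\delta)^{-1/2}\le Cr\,n^{3\varepsilon}\delta^{(q-1)/2}\le r.$$

Finally, $|\mathbb E_\pm T-\mathbb E_\pm F_1(0)|\le r$, up to a negligible term. With (B.9), this gives $r\ge cr_n$ and proves the theorem. □

## C Proofs of Propositions 3 and 4

**Proof of Proposition 3:** We may assume $\beta\le p/2$. The function $\mathbb Eg_1(\cdot,U)$ has $C^\alpha$ norm at most $C_0$, so it is within $C\ell^\alpha$ of a cellwise polynomial. By Proposition 2, its imbalance is $\widetilde O(\ell^{\alpha+\beta}+\ell^\beta n^{-1/2})$, which is $o(n^{-1/2})$ for small $\varepsilon$. The rest is the proof of Theorem 2(i), with the bounded variable $Y$ in place of $1(Y\le y)$. □

**Proof of Proposition 4:** (i) The estimator $\widehat Q_d$ is the inverse of the running maximum of $\widehat F_d$. If $\widehat F_d(y')>\widehat F_d(y)$ with $y'<y$, then $F_d(y)-F_d(y')\le2\|\widehat F_d-F_d\|_\infty$. The variance of $\psi_d(y,O)-\psi_d(y',O)$ is at most $C\{F_d(y)-F_d(y')\}$. By (3) and asymptotic equicontinuity, the running maximum differs from $\widehat F_d$ by $o_p(n^{-1/2})$ uniformly. The claim follows from the delta method for the inverse map (van der Vaart and Wellner, 1996, Section 3.9).

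(ii) Use the priors of Theorem 3. They satisfy the stated density bound and have $Q_0(1/2)=0$.

By (B.1) and the count in Lemma 4, the squared leaf terms in $\sum_mA_m\zeta_m$ sum to at most $CM/\delta$ at each point. By Hoeffding's inequality on a grid, outside an event of negligible probability,
$$\sup_{x,y}|f(y\mid x)-f^\circ(y)|\le C(a/\delta)(M/\delta)^{1/2}\log n\le C(\delta/M)^{1/2}\log n\to0.$$
There, $F_1(0)-1/2=-f^\circ(0)\Delta(1/2)\{1+o(1)\}$ uniformly.

Given an estimator $\check\Delta$ with worst-case risk $r$, truncate $1/2-f^\circ(0)\check\Delta$ to $[0,1]$. This statistic has variance at most $Cr^2$ on $\mathcal P$. Since $\mathbb E_\pm|F_1(0)-1/2|\le Cr_n$, its bias for $F_1(0)$, averaged over either prior, is at most $Cr+o(r_n)$. Steps 3 to 5 use only these two properties and boundedness. Hence $r\ge cr_n$. □
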